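# A Short Proof of Learnability for Class Incremental Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Xiao, Konishi and Liu (2023) showed that *class incremental learning* (CIL) is learnable if *out-of-distribution* (OOD) detection is learnable for each task and nothing is forgotten. Their proof builds an auxiliary mixture for every task and transfers risks between these mixtures. We give a proof consisting of one limit and one union bound. It gives the rate $T\epsilon_n$ for $T$ tasks, where $\epsilon_n$ is the per-task rate. It also gives their weight-dependent multiplier, under the loss inequality that their proof applies. That inequality is stronger than the one they display as an assumption. We show that the difference matters: under the displayed inequality, no algorithm can guarantee a multiplier below $T$.

## 1. Introduction

A *continual learner* receives tasks one at a time and cannot return to their training data. It must avoid *catastrophic forgetting* (CF) of earlier tasks. In the class incremental setting, it must also separate classes that it has never seen together.

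**Definition 1.1 (Class Incremental Learning (CIL)).** Tasks $1,\dots,T$ arrive in order and have disjoint class sets $Y_1,\dots,Y_T$. After task $k$, one predictor must label instances from all of the first $k$ tasks without being told their task.

One approach is to let the model of each task decline the instances that are not its own.

**Definition 1.2 (Out-of-Distribution (OOD) Detection).** A *head* for task $t$ is a map $h_t:\mathcal X\to Y_t\cup\{o\}$. It should classify the instances of task $t$ and give all other instances the OOD label $o$.

Kim et al. (2023a), referred to below as **KXKL**, turned this approach into a learnability theorem (their Theorem 3.7). Suppose that each head is learned at rate $\epsilon_n$ without CF. Under a capacity assumption and a loss assumption, the theorem says that CIL is learnable, with $\epsilon_n$ multiplied by

$$
M(\pi)=\max_{1\le k\le T}\ \sum_{t=1}^k\frac{\pi_{[t:T]}}{\pi_{[1:k]}} .
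$$

Here $\pi_1,\dots,\pi_T$ are the task weights and $\pi_{[a:b]}=\pi_a+\dots+\pi_b$. For each task, their proof merges all later tasks and their OOD data into a new OOD distribution with a new prior. It then derives three change-of-measure identities and regroups the resulting sums.

None of this is needed. A head does not depend on the proportion of OOD data at test time. We may therefore send that proportion to one and treat each foreign distribution separately. The paper has two contributions:

(1). It gives **a short proof of the learnability theorem** (Theorem 3.3), which uses no outside result. The same proof covers the order-free corollary of KXKL (Corollary 3.4).

(2). It determines **the optimal multiplier** under the loss assumption as KXKL display it (Theorem 3.5). The answer is $T$ for every $\pi$. A multiplier $M(\pi)<T$ is thus false under that assumption, although it is true under the stronger form that their proof applies. Theorem 3.3 does not depend on this result.

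## 2. Related Work

We know of no proof of the learnability theorem other than that of KXKL. The definitions, the assumptions and the rules for combining heads used below are theirs.

On the **theoretical side**, both of our steps have precedents. Fang et al. (2022, Theorem 1) showed that OOD learnability for all priors in $[0,1)$ is equivalent to learnability for all priors in $[0,1]$. Our limit is the zero-risk case of this observation, and we prove it in one line. Charging a multiclass error to the errors of component classifiers is standard in one-against-all reductions (see Allwein et al., 2000). Our contribution is to notice that these two steps replace the mixture calculation. The lower bound applies the usual likelihood-ratio argument of hypothesis testing to a finite example.

Other theories of CIL answer different questions. Kim et al. (2022; 2023b) bound the cross-entropy of an already trained model by its within-task and OOD losses. Khademi Nori and Kim (2024) study when confusion between tasks is unavoidable. Khademi Nori and Wang (2026) bound that confusion for Gaussian features.

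On the **empirical side**, parameter-isolation methods such as HAT (Serrà et al., 2018) motivate the assumption of no CF. The ROW algorithm of KXKL combines HAT with OOD heads. We propose no new training method.

## 3. Learnability of CIL

The intuition is as follows. Each head has expected risk at most $\epsilon_n$ on every single source of test data, whether its own or foreign. A prediction that relies on $m$ heads therefore costs at most $m\epsilon_n$. Table 1 lists the notation.

*Table 1. Notation for Sec. 3.*

| Notation | Meaning |
|---|---|
| $\mathcal X,\ \mathcal Y,\ o$ | features, labels, and the extra OOD label |
| $\mathcal D,\ \mathcal H$ | a set of distributions on $\mathcal X\times\mathcal Y$, and a hypothesis space |
| $l$ | a nonnegative loss |
| $\mathbf R_P(h)$ | the risk $\mathbb E_{(x,y)\sim P}\,l(h(x),y)$ |
| $Q^o$ | the distribution $Q$ with every label replaced by $o$ |
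| $y^{(t)}$ | the target of head $t$: $y$ if $y\in Y_t$, and $o$ otherwise |
| $\pi_1,\dots,\pi_T$ | positive task weights with sum $1$ |

A *task sequence* is a list $D_1,\dots,D_T\in\mathcal D$ with disjoint class sets and disjoint supports in $\mathcal X$. A distribution $Q\in\mathcal D$ is *OOD for task $t$* if its support is disjoint from that of $D_t$. In particular, each task is OOD for all the others.

At stage $k$, the training sample $S$ consists of $n$ independent draws from $\sum_{i\le k}\pi_iD_i/\pi_{[1:k]}$. A *stage-$k$ test distribution* has the form

$$
D^{\alpha}_{[1:k]}=\sum_{i=1}^k\frac{\pi_i}{\pi_{[1:k]}}\,D_i^{\alpha_i},
\qquad
D_i^{\alpha_i}=(1-\alpha_i)D_i+\alpha_iO_i^o ,
$$

where $\alpha_i\in[0,1)$ and each $O_i$ is OOD for tasks $1,\dots,k$. No $O_i$ is needed when $\alpha_i=0$.

A *recursive learner* updates its previous model using only the current task's class set and samples. At stage $k$ it holds heads $h_1,\dots,h_k$. Appendix B matches these conventions with those of KXKL.

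**Definition 3.1 (Partially-Observable Open-World Learnability).** There are a recursive learner and a sequence $\epsilon_n\to0$ with the following property. Take any task sequence and weights, any $t\le k\le T$, any $Q$ that is OOD for task $t$, and any $\beta\in[0,1)$. Then, at stage $k$,

$$
\mathbb E_S\,\mathbf R_P(h_t)-\inf_{h\in\mathcal H}\mathbf R_P(h)<\epsilon_n,
\qquad\text{where } P=(1-\beta)D_t+\beta Q^o .
$$

The case $t=k$ is Definition 3.6 of KXKL. The case $t<k$ is their standing assumption of no CF, namely that earlier error bounds persist. The goal is their Definition 3.4.

**Definition 3.2 (Fully-Observable Open-World Learnability).** There are an algorithm $\mathbf A$ and a sequence $\epsilon'_n\to0$ such that, for all task sequences and weights, all $k\le T$, and all stage-$k$ test distributions,

$$
\mathbb E_S\,\mathbf R_{D^\alpha_{[1:k]}}(\mathbf A_k(S))-\inf_{h\in\mathcal H}\mathbf R_{D^\alpha_{[1:k]}}(h)<\epsilon'_n .
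$$

Following KXKL, let $\tilde h_k(x)$ be the first of $h_1(x),\dots,h_k(x)$ that differs from $o$, or $o$ if there is none. Their two assumptions take the following form.

**(C) Capacity.** Every test distribution $P$ satisfies $\inf_{h\in\mathcal H}\mathbf R_P(h)=0$.

**(L) Loss.** For each $i\le k$, with an integer $m_i$ satisfying $i\le m_i\le k$,

$$
l(\tilde h_k(x),y)\le\sum_{t=1}^{m_i}l\big(h_t(x),y^{(t)}\big)
\qquad\text{for }(x,y)\sim D_i^{\alpha_i}. \tag{1}
$$

The parameter $m_i$ lets us treat together the two forms of (L) that occur in KXKL.

- The *displayed form* (their Eq. 8) has $i$ terms on $D_i$ and $k$ terms on $O_i^o$. It implies (1) with $m_i=k$. It always holds for the 0–1 loss, since $\tilde h_k$ is right whenever all the heads in the sum are right.
- The *applied form* (their Eq. 9) has $i$ terms on both $D_i$ and $O_i^o$. It is (1) with $m_i=i$. This is the form from which they derive $M(\pi)$.

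**Theorem 3.3 (Definition 3.1 implies Definition 3.2).** *Suppose that Definition 3.1, (C) and (L) hold. Then*

$$
\mathbb E_S\,\mathbf R_{D^\alpha_{[1:k]}}(\tilde h_k)<\epsilon_n\sum_{i=1}^k\frac{\pi_i\,m_i}{\pi_{[1:k]}} . \tag{2}
$$

*Under either form of (L), Definition 3.2 holds with $\epsilon'_n=T\epsilon_n$. Under the applied form, the right side of (2) is also at most $M(\pi)\epsilon_n$.*

See Appendix A for the proof. Because it builds no auxiliary mixtures, it does not need $\mathcal D$ to be closed under mixing. The rate $T\epsilon_n$ is uniform in the weights, as Definition 3.2 requires, whereas $M(\pi)\ge1/\pi_1$ is unbounded.

When all $\alpha_i=0$, the two forms of the loss assumption coincide. Ordinary closed-world CIL is therefore learnable under either one, with error below $\min\{T,M(\pi)\}\,\epsilon_n$.

The proof uses $\tilde h_k$ only through (1), so the heads need not be consulted in order.

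**Corollary 3.4.** *Suppose that Definition 3.1 and (C) hold. Let $\tilde h_k(x)$ be any one of $h_1(x),\dots,h_k(x)$ that differs from $o$, or $o$ if there is none. If (1) holds with $m_i=k$, then the expected risk at stage $k$ is below $k\epsilon_n$.*

This implies Corollary 3.8 of KXKL, whose multiplier $\max_k k\pi_{[1:T]}/\pi_{[1:k]}$ is at least $T$.

It remains to ask whether the displayed form of (L) could give a multiplier below $T$, perhaps with another algorithm. It cannot.

**Theorem 3.5 (The multiplier $T$ is optimal).** *For every $T\ge2$ there are finite $\mathcal X$, $\mathcal D$ and $\mathcal H$ such that, with the 0–1 loss:*

**(i)** *Definition 3.1 holds with $\epsilon_n=T^{-n}$, and so do (C) and the displayed form of (L);*

**(ii)** *for every $\pi$ and every algorithm, the supremum of the expected stage-$T$ risk over task sequences and test distributions is at least $(T-o(1))\epsilon_n$ as $n\to\infty$.*

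This is also proved in Appendix A. For example, $T=2$ and $\pi=(0.9,0.1)$ give $M(\pi)=10/9$, while the optimal multiplier is $2$.

Thus $M(\pi)$ is always a valid multiplier under the applied form. Under the displayed form it is valid exactly when $M(\pi)\ge T$, which includes equal weights. **Theorem 3.3 therefore proves the bound of KXKL for every weight vector for which it is true, under either form of their assumption.**

## 4. Conclusion

The reduction from CIL to per-task OOD detection needs only two facts. A guarantee for all OOD priors controls the risk on pure OOD data, and the losses of the heads add up. These facts give the theorem of KXKL and its order-free corollary together. They also give the weight-independent multiplier $T$, which is optimal for the 0–1 loss.

## Appendix

## A. Proof

***Proof of Theorem 3.3.*** Fix $t\le k$, and let $Q$ be OOD for task $t$. For $\beta\in[0,1)$, the mixture $(1-\beta)D_t+\beta Q^o$ is a stage-1 test distribution once $D_t$ is listed first. By (C) its optimal risk is zero, so Definition 3.1 reads

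$$
(1-\beta)\,\mathbb E_S\mathbf R_{D_t}(h_t)+\beta\,\mathbb E_S\mathbf R_{Q^o}(h_t)<\epsilon_n . \tag{3}
$$

The head $h_t$ does not depend on $\beta$. Dropping the first term and letting $\beta\to1$ gives

$$
\mathbb E_S\mathbf R_{Q^o}(h_t)\le\epsilon_n . \tag{4}
$$

Now take the expectation of (1) over $S$ and $(x,y)\sim D_i^{\alpha_i}$. The term $t=i$ is below $\epsilon_n$, by (3) with $Q=O_i$ and $\beta=\alpha_i$. Every other term has target $o$, so it is at most $\epsilon_n$, by (4) with $Q=D_i$ and with $Q=O_i$. Hence

$$
\mathbb E_S\mathbf R_{D_i^{\alpha_i}}(\tilde h_k)<m_i\,\epsilon_n ,
$$

and averaging with the weights $\pi_i/\pi_{[1:k]}$ gives (2).

The bound $T\epsilon_n$ follows from $m_i\le T$. When $m_i=i$, the bound $M(\pi)\epsilon_n$ follows from $\sum_{i\le k}i\pi_i=\sum_{t\le k}\pi_{[t:k]}\le\sum_{t\le k}\pi_{[t:T]}$. ∎

***Proof of Corollary 3.4.*** The preceding proof applies to any predictor that satisfies (1). Put $m_i=k$ in (2). ∎

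***Proof of Theorem 3.5.*** Write $[T]=\{1,\dots,T\}$. Let $U=[T+1]\times[T]^T$, with elements $u=(u_0,u_1,\dots,u_T)$, and let $N=|U|$. The space $\mathcal X$ consists of $U$ and further points $b_{t,w}$ for $t,w\in[T]$. Let $\mathcal Y=[T+1]$, and let $\mathcal H$ contain all maps $\mathcal X\to\mathcal Y\cup\{o\}$.

The set $\mathcal D$ consists of the following distributions, for $t,w\in[T]$.

- $P_{t,w}$ has label $t$. It puts mass $1/(2N)$ on each $u$ with $u_w=t$, and the rest on $b_{t,w}$.
- $P_{t,0}$ has label $t$. It puts mass $1/(3N)$ on each $u$ with $u_0=t$, and spreads the rest equally over $b_{t,1},\dots,b_{t,T}$.
- $Z$ has label $T+1$. It is uniform on those $u$ for which $u_0=T+1$ and $(u_1,\dots,u_T)$ is a permutation of $[T]$.

For $0\le w\le T$, call $P_{1,w},\dots,P_{T,w}$ *family $w$*, and add $Z$ to family $0$. Every member other than $Z$ gives $U$ mass at most $1/(2T)$.

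Distinct members of one family have disjoint supports, while members of different families overlap in $U$. So a task sequence, together with all distributions that are OOD for its tasks, lies in a single family.

**(i)** In every test distribution the label is a function of the feature, so (C) holds. The displayed form of (L) holds because the loss is 0–1.

Say that $v\in[T]$ *survives* if every sample point $(x,t)$ seen so far has $t\le T$ and $x\in\operatorname{supp}P_{t,v}$. The learner stores the list of survivors, which it updates from the current task's samples alone. Let $\hat w$ be the smallest survivor, or $0$ if there is none.

The head for class $t\le T$ predicts $t$ on $b_{t,1},\dots,b_{t,T}$ and on $\{u:u_{\hat w}=t\}$. The head for class $T+1$ predicts $T+1$ on $\operatorname{supp}Z$. Elsewhere the heads predict $o$.

Let $w$ be the true family, and let $v\in[T]\setminus\{w\}$. A draw from $P_{t,w}$ lies in $\operatorname{supp}P_{t,v}$ with probability $1/T$ if $w=0$, and with probability $1/(2T^2)$ otherwise. A draw from $Z$ eliminates $v$. So $v$ survives with probability at most $T^{-n}=\epsilon_n$, at every stage and for all weights. Since $w$ itself survives when $w\ge1$, we get $\Pr(\hat w\ne w)\le T\epsilon_n$.

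If $\hat w=w$, no head errs on family $w$. Otherwise the heads err only on $U$. Each then has risk at most $1/(2T)$ on its own task and on any foreign $P_{s,w}^o$. If $w=0$, a head for a class $t\le T$ also has risk $1/T$ on $Z^o$, because $u_{\hat w}$ is uniform on $[T]$ under $Z$.

Each head therefore has expected risk at most $\epsilon_n/2$ on its own task, and at most $\epsilon_n$ on any OOD distribution. As $\beta<1$, Definition 3.1 follows.

**(ii)** Fix $\pi$ and an algorithm, which may be randomized and may see all of $S$. Let $g$ be its stage-$T$ output, and let $r$ be the supremum in the statement. Write $\Pr_w$ for probability under the task sequence $P_{1,w},\dots,P_{T,w}$, and put $\gamma=\min_t\pi_t/(2N)$.

Fix $u\in\operatorname{supp}Z$ and $w\in[T]$. The test distribution of family $w$ with all $\alpha_i=0$ gives the labelled point $(u,u_w)$ mass at least $\gamma$. Hence

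$$
\Pr\nolimits_w\big(g(u)\ne u_w\big)\le r/\gamma .
$$

On $\operatorname{supp}P_{t,w}$ we have $P_{t,0}\le\frac23P_{t,w}$ pointwise. Indeed, at a point of $U$ the two masses are at most $1/(3N)$ and exactly $1/(2N)$. At $b_{t,w}$ they are at most $1/2$ and at least $3/4$.

So every sample for which $w$ survives is at most $(2/3)^n$ times as likely under $\Pr_0$ as under $\Pr_w$. These samples have total $\Pr_0$-probability exactly $\epsilon_n$. Therefore

$$
\Pr\nolimits_0\big(g(u)=u_w\big)\ge\epsilon_n-(2/3)^n\,r/\gamma .
$$

The labels $u_1,\dots,u_T$ are distinct, so summing over $w$ gives

$$
\Pr\nolimits_0\big(g(u)\ne o\big)\ge T\epsilon_n-T(2/3)^n\,r/\gamma .
$$

This holds for every $u\in\operatorname{supp}Z$. Test family $0$ with $O_1=\dots=O_T=Z$ and let all $\alpha_i\to1$. It follows that $r$ is at least the right side above. Rearranging,

$$
r\ge\frac{T\epsilon_n}{1+T(2/3)^n/\gamma}=(T-o(1))\,\epsilon_n . \qquad ∎
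$$

## B. Conventions and Limitation

Sec. 3 fixes five points of notation and interpretation in KXKL.

1. **Weights.** The mixture in their Definition 3.4 is printed without weights. We use the weights $\pi_i/\pi_{[1:k]}$ that appear in their proof.
2. **OOD distributions.** They let $O_i$ range over all of $\mathcal D$. With the 0–1 loss, (C) then fails for $O_1=D_1$ and $\alpha_1=1/2$, so we require disjoint supports. The proof of Theorem 3.3 is unchanged if this requirement is removed from both definitions and from (C).
3. **Targets.** The cases of their Eq. 8 are printed in terms of the heads' predictions. Read literally, its right side is zero for any loss with $l(y,y)=0$, and the theorem is trivial. Their Eq. 9 uses the true labels, as we do. We also drop the task index on their OOD labels, which plays no role in the proof.
4. **Hypothesis space.** They take $\mathcal H$ to be a ring so that $\tilde h_k\in\mathcal H$. We use the same predictor, and our estimates need no closure property.
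5. **Sampling.** The proof of Theorem 3.3 treats each $\pi$ separately and never uses the law of $S$. It also applies if $\epsilon_n$ depends on $\pi$, or if each task has a fixed sample size.

Like the original theorem, Theorem 3.3 is a reduction. It assumes that OOD detection is learnable for each task, which holds only under conditions on $\mathcal D$ and $\mathcal H$ (Fang et al., 2022).
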